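# GAUSSIAN INITIALIZATION RULES OUT FINITE TASK-INDEPENDENT LEARNING DYNAMICS IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide network is far easier to study when finitely many summary variables determine how it learns. Stiefel optimization gives deep linear networks such a description. We ask when ordinary gradient flow does. We consider infinitely wide linear networks with at least two inputs, and look for a finite system of differential equations that sees the task only through the error signal. With Gaussian weights and at least three trainable layers, we prove that no such system exists, at any initialization scale. On a short fixed time interval, every system with $N$ variables has worst-case error at least $e^{-CN\log N}$. For general rotation-invariant initializations with bounded spectra and no atom at zero, a finite system exists if at most one hidden layer is not a scaled orthogonal matrix and that layer has finitely many singular values. Otherwise none exists, except at countably many scales of the outer layers. At depth three we give a criterion valid at every scale, and show that exceptional scales occur. At that depth we also solve whitened regression from random initialization exactly, in terms of a Fredholm determinant.

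## 1 INTRODUCTION

Many theories of high-dimensional learning replace the parameters by a few summary statistics that obey a closed equation (Ben Arous et al., 2022). Anonymous (2027) obtain such an equation for actor-critic learning with deep linear networks on the Stiefel manifold. In their terminology, the high-dimensional *upstairs* dynamics match a low-dimensional *downstairs* system. They also assert, without proof, that this can fail for vanilla gradient descent. It is not clear which ingredient produces the downstairs system. Nor is it clear whether gradient descent might have one after a better choice of variables.

The finite descriptions known for gradient descent rely on small depth or on special initializations. Two-layer networks can be treated with a Riccati equation (Fukumizu, 1998; Braun et al., 2022). Deeper networks reduce to low-dimensional systems when their layers are aligned (Saxe et al., 2014; Yang et al., 2026), balanced (Arora et al., 2018) or orthogonal (Yaras et al., 2023). Marcotte et al. (2025) study when the end-to-end matrix obeys a closed equation by itself. For Gaussian initialization, the known infinite-width limits are infinite-dimensional (Yang & Hu, 2021; Bordelon & Pehlevan, 2022; Chizat et al., 2024). Those derivations leave open whether infinitely many variables are necessary.

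We prove that they are necessary, even if the variables may be chosen arbitrarily and need not be functions of the weights. We then determine which initial spectra admit a finite description, up to a countable set of scales. For three layers we remove this exception and find an integrable structure, which also yields an exact learning curve from Gaussian initialization. To our knowledge, neither such a lower bound nor this solution was previously available.

Our proofs combine several classical tools. The rank of a response operator obstructs small realizations, as in control theory (Fliess, 1983). We make this obstruction robust with the Borsuk–Ulam argument of DeVore et al. (1989), and we evaluate it using free probability (Voiculescu, 1991). The main new step expresses the response of a deep network as an explicit quadratic form on products of its weight matrices.

## 2 GRADIENT UPDATES WITH AND WITHOUT RETRACTION

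Consider a linear network with $L\ge2$ trainable layers $\theta=(W_1,\dots,W_L)$ and end-to-end matrix
$$K(\theta)=W_L\cdots W_1\in\mathbb R^{d_a\times d_s}.$$
The *outer* layers are $W_1\in\mathbb R^{d\times d_s}$ and $W_L\in\mathbb R^{d_a\times d}$. The *hidden* layers $W_2,\dots,W_{L-1}$ are $d\times d$.

A learning rule supplies an *error signal* $G(t)\in\mathbb R^{d_a\times d_s}$. This may be a negative loss gradient, a policy gradient or a temporal-difference semi-gradient. Gradient flow is $\dot\theta=\nabla_\theta\langle G(t),K(\theta)\rangle$, that is,
$$\dot W_l=(W_L\cdots W_{l+1})^\top\,G(t)\,(W_{l-1}\cdots W_1)^\top. \tag{1}$$

In the actor of Anonymous (2027), square trainable layers sit between an orthonormal observation map and a frozen orthonormal readout. Without observation noise, unconstrained training of that actor has the form (1), once the two fixed maps are absorbed into the adjacent layers. Stiefel optimization instead keeps the square layers orthogonal, and gives
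$$\dot K=L\,(G-KG^\top K) \tag{2}$$
(Anonymous, 2027, Lemma 8). Equation (2) has $d_ad_s$ variables, and the task enters it only through $G$. We ask whether (1) has a counterpart with any finite number of variables.

## 3 WIDE NETWORKS AND DOWNSTAIRS DESCRIPTIONS

### 3.1 INITIALIZATION

**Assumption 1** (Random initialization). *The layers are independent.*

- *The matrices $W_1$ and $W_L^\top$ have independent $N(0,\alpha^2/d)$ entries, or are $\alpha$ times uniformly random orthonormal frames. Here $\alpha>0$.*
- *The law of each hidden layer is invariant under left and right multiplication by orthogonal matrices. Its operator norm is bounded by a constant with probability tending to one. Its singular value distribution converges in probability to a fixed law $\nu_l$ with $\nu_l(\{0\})=0$.*

This is the feature-learning scaling of the infinite-width works above. A hidden layer is *Gaussian* if it has independent $N(0,v_l/d)$ entries with $v_l>0$. For a scaled orthogonal layer, $\nu_l$ is a point mass. As $d\to\infty$ with $L,d_s,d_a$ fixed, $K(t)$ converges to the output of a deterministic *limit network*, constructed in Section A.

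### 3.2 CLOSURES

A signal on $[0,T]$ is *admissible* if it is continuous and $\|G(t)\|_F\le2$.

**Definition 1.** *An $N$-variable closure with error $\varepsilon$ on $[0,T]$ consists of a point $\Theta_0\in\mathbb R^N$, a locally Lipschitz map $F$ and an arbitrary readout $k$. For every admissible signal, the solution of*
$$\dot\Theta_t=F(t,\Theta_t,G(t))$$
*must exist on $[0,T]$ and satisfy $\|K(t)-k(t,\Theta_t)\|_F\le\varepsilon$ throughout. A network* closes *if it has a closure with $\varepsilon=0$ for some finite $N$ and some $T>0$.*

The closure may depend on the architecture and the initialization in any way. It may not depend on the task, since a single trajectory is trivially described by its own clock. If $d_s=d_a=1$, the variable $\int_0^tG$ is always a closure. We therefore assume $d_s\ge2$ in our lower bounds. The case $d_a\ge2$ follows by transposing the network.

## 4 THEORETICAL RESULT: WHEN UPSTAIRS AND DOWNSTAIRS MATCH

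**Theorem 1** (Gaussian networks do not close). *Under Assumption 1, let $L\ge3$ and $d_s\ge2$, and let all hidden layers be Gaussian. For every $\alpha$ and all variances $v_l$, the limit network does not close.*

*More precisely, for each sufficiently small $T>0$ there is a constant $C$, independent of $N$, such that every closure with $N\ge2$ variables has error at least $e^{-CN\log N}$. If $L=3$, error $Ce^{-N/C}$ is attainable.*

Thus three Gaussian layers need $\log(1/\varepsilon)$ variables for accuracy $\varepsilon$, up to constants and a factor $\log\log(1/\varepsilon)$. The next result covers general spectra.

**Theorem 2** (Classification). *Under Assumption 1, let $d_s\ge2$.*

1. *Suppose every $\nu_l$ is a point mass, with at most one exception, which is supported on $n<\infty$ points (take $n=1$ if there is none). Then for every $\alpha$ the limit network closes, with at most $Ln^2(d_s+d_a)^2$ variables.*
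2. *In every other case, the limit network closes for at most countably many $\alpha$.*

The first part extends the invariant-subspace observation of Yaras et al. (2023). The second shows that this mechanism is generically the only one. For example, two hidden layers with two singular values each already prevent closure at almost every scale. There is also a finite-width statement.

**Proposition 1.** *Let $L\ge3$ and $d_s\ge2$, and draw the initial weights of a width-$d$ network from any distribution with a density. Almost surely, every exact closure of (1) has at least $\lfloor d/3\rfloor$ variables.*

The proofs are in Sections B and C, except for the upper bound in Theorem 1, which is in Section D.

**The role of the Stiefel constraint.** Theorem 1 confirms the assertion of Anonymous (2027) for gradient flow from Gaussian weights. From their own orthogonal initialization, however, unconstrained gradient flow does close. Orthogonal initialization is therefore enough for a downstairs system to exist. The retraction reduces that system to an equation for $K$ alone.

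**Proof idea.** We train on one input coordinate and probe with a second. The Taylor coefficients of the response are values of a quadratic form on walks through the layers. This form counts forward steps with a plus sign and backward steps with a minus sign, so cancellations are possible. For Gaussian weights, the signed count reduces to the net number of crossings of each layer, which is one. The form is then positive definite, and the response has infinite rank.

## 5 CASE STUDY: THREE LAYERS

Let $L=3$. Let $\tilde\nu$ be the symmetrization of $\nu_2$ under $\sigma\mapsto-\sigma$, and for large $|z|$ define
$$g(z)=\int\frac{\tilde\nu(\mathrm d\sigma)}{z-\sigma},\qquad \omega(z)=z+\alpha^2g(z).$$

### 5.1 AN EXACT CRITERION

**Theorem 3.** *Under Assumption 1 with $L=3$ and $d_s\ge2$, the limit network closes if and only if $\omega^2$ is a rational function. If its denominator has degree $n$ in $z^2$, then $4(n+2)(d_s+d_a)^2$ variables suffice.*

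The criterion involves $\omega^2$ rather than $\omega$, and the difference matters. Take
$$\tilde\nu(\mathrm d\sigma)=\frac{\sigma^2\,\mathrm d\sigma}{2\pi\sqrt{4-\sigma^2}}\quad\text{on }(-2,2),\qquad \alpha^2=2.$$
Then $g=\frac12\big(z^2/\sqrt{z^2-4}-z\big)$, so $\omega^2=z^4/(z^2-4)$. This network closes although its spectrum is continuous. The exceptional set in Theorem 2 therefore cannot be removed.

At depth three that set has at most one point. Indeed, if $2zg+\alpha^2g^2$ is rational for two values of $\alpha^2$, then $g$ is rational and $\nu_2$ has finite support.

### 5.2 AN EXACT LEARNING CURVE

A network that does not close may still be solvable on particular tasks. Define
$$\kappa(r)=\alpha^2\!\int\frac{\sinh(r\sigma)}{\sigma}\,\tilde\nu(\mathrm d\sigma).$$
Let $\mathcal C_\vartheta$ be the operator on $L^2[0,\vartheta]$ with kernel $\frac12[\kappa(r+r')-\kappa(|r-r'|)]$, and put
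$$\phi(\vartheta)=-\frac12\,\frac{\mathrm d^3}{\mathrm d\vartheta^3}\log\det(I-\mathcal C_\vartheta).$$

**Theorem 4.** *Under Assumption 1 with $L=3$, the function $\phi$ increases from $0$ to $\infty$ on an interval $[0,\vartheta_*)$. Train on the whitened regression loss $\frac12\|K-K^\star\|_F^2$, where $K^\star$ has singular value decomposition $\sum_is_ia_ib_i^\top$. Then, for all $t\ge0$, the limit network satisfies*
$$K(t)=\sum_i\phi(\vartheta_i(t))\,a_ib_i^\top,\qquad \dot\vartheta_i=s_i-\phi(\vartheta_i),\quad\vartheta_i(0)=0.$$

Each mode is thus obtained by one quadrature. For a Gaussian hidden layer with $v_2=1$, we have $\kappa'(r)=\alpha^2I_1(2r)/r$, where $I_1$ is the modified Bessel function. At depth three and infinite width, this solves the learning problem of Saxe et al. (2014) without assuming small, aligned or balanced weights. Theorems 3 and 4 are proved in Sections D and E.

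## 6 DISCUSSION

For deep linear networks under gradient flow, a finite task-independent description is rare, and it is unavailable for Gaussian weights from depth three onward. The infinite dimension of existing mean-field theories is therefore a property of the dynamics.

Our analysis assumes linear networks, continuous-time updates, equal hidden widths and a common scale for the two outer layers. It counts the variables needed to describe learning. It does not compare the speed of optimizers, and it does not exclude reductions tailored to a restricted family of tasks, as Theorem 4 illustrates. For $L\ge4$, we have not determined the exceptional scales of non-Gaussian spectra, or whether the error bound in Theorem 1 is close to tight.

## A THE LIMIT NETWORK

Representing the limit as an infinite linear network follows Yang & Hu (2021) and Chizat et al. (2024).

Number the hidden spaces $1,\dots,L-1$. A *path* is a composable word in the letters $W_l$ (from space $l-1$ to $l$) and $W_l^\top$ (from $l$ to $l-1$), for $2\le l\le L-1$. Write $\Pi=W_{L-1}\cdots W_2$. We use three standard consequences of asymptotic freeness (Voiculescu, 1991; Collins & Śniady, 2006; Nica & Speicher, 2006).

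- **(F1)** For each closed path $w$, the normalized trace $d^{-1}\operatorname{tr}w$ converges in probability to a number $\tau(w)$.
- **(F2)** The limiting spectral law of $\Pi^\top\Pi$ is the free multiplicative convolution $\mu_2\boxtimes\cdots\boxtimes\mu_{L-1}$, where $\mu_l$ is the law of $\sigma^2$ under $\nu_l$.
- **(F3)** For Gaussian layers, $\tau(w)$ is a sum over the non-crossing pairings of the letters of $w$ in which each pair is $\{W_l,W_l^\top\}$ for some $l$. Each such pair contributes a factor $v_l$.

An *overlap* is an entry of $W_1^\top wW_1$, $W_LwW_L^\top$ or $W_LwW_1$, for a path $w$ with the appropriate endpoints. The outer layers are isotropic and independent of $w$. These matrices therefore converge to $\alpha^2\tau(w)I$, $\alpha^2\tau(w)I$ and $0$, respectively.

Let $\mathcal X_l$ be the Hilbert space generated by the paths from $1$ to $l$, with inner product $\tau(\gamma^\top\gamma')$. Define $\mathcal Y_l$ likewise from the paths from $L-1$ to $l$. The *limit network* has hidden spaces $\mathcal X_l^{d_s}\oplus\mathcal Y_l^{d_a}$. Its initial weights $\theta_0$ are as follows.

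- Each hidden $W_l$ acts by left concatenation. This operator is bounded, and its adjoint is concatenation with $W_l^\top$.
- The vector $W_1e_j$ is $\alpha$ times the empty path in the $j$-th copy of $\mathcal X_1$.
- The vector $W_L^\top e_i$ is $\alpha$ times the empty path in the $i$-th copy of $\mathcal Y_{L-1}$.

The overlaps of $\theta_0$ are exactly the limits above. Equation (1) is a polynomial differential equation on $\theta_0+\mathcal T$, where $\mathcal T$ is the Hilbert space of Hilbert–Schmidt perturbations of the layers.

**Lemma 1.** *Let $G=G(t,K)$ be continuous, and locally Lipschitz in $K$. If the limit flow exists on $[0,T]$, the width-$d$ output converges to the limit output in probability, uniformly on $[0,T]$.*

*Proof.* On a Hilbert–Schmidt ball around the initialization, the vector field is bounded and Lipschitz. For the given $G$, the constants depend only on the radius and the initial operator norms. Hence Euler's scheme approximates the flow uniformly in $d$, provided its iterates stay in a fixed ball.

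After finitely many Euler steps, each layer has changed by a finite sum of rank-one operators. Their factors are coordinate vectors, or paths applied to initial columns of $W_1$ and $W_L^\top$. So the output and the norm of the displacement are continuous functions of finitely many initial overlaps, and converge to those of the limit scheme. Let $d\to\infty$, and then let the step size tend to zero. □

## B THE RESPONSE OF A DEEP LINEAR NETWORK

Let $f=K_{11}$ and $h=K_{12}$. Under the signal $G=e_1e_1^\top+u(t)e_1e_2^\top$, Equation (1) reads $\dot\theta=\nabla f+u\nabla h$. Let $\varphi_t$ be the flow of $\nabla f$, and put $\theta_t=\varphi_t(\theta_0)$ and $\Phi_t=D\varphi_t(\theta_0)$. For small $t$ and $\|u\|_\infty\le1$, variation of constants gives
$$K_{12}(t)=h(\theta_t)+\int_0^tR(t,s)u(s)\,\mathrm ds+O(\|u\|_\infty^2), \tag{3}$$
where
$$R(t,s)=\big\langle\nabla h(\theta_t),\,\Phi_t\Phi_s^{-1}\nabla h(\theta_s)\big\rangle.$$
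The kernel $R$ is analytic and bounded on a complex bidisc $|t|,|s|\le\rho$. Define
$$r_{ij}=\partial_t^{2i}\partial_s^{2j}R(0,0),\qquad \mathsf R_n=\Big[\frac{r_{ij}\,T^{2i+2j}}{(2i)!\,(2j)!}\Big]_{0\le i,j<n}.$$

### B.1 RESPONSE RANK BOUNDS THE NUMBER OF VARIABLES

**Lemma 2.** *Consider the limit network or any finite network. For each sufficiently small $T$ there is a constant $C$ with the following property. If the $(N+1)$-st singular value of $\mathsf R_n$ is at least $\sigma\in(0,1]$, every $N$-variable closure on $[0,T]$ has error at least $(\sigma e^{-n}/C)^C$.*

*In particular, an exact closure has at least $\operatorname{rank}[r_{ij}]$ variables.*

*Proof.* Fix an integer $m\ge2n$. For $j<n$, choose a polynomial weight $\ell_j$ on $[0,T/2]$, vanishing at both endpoints, such that
$$\int\ell_j\,P=\frac{T^{2j}}{(2j)!}P^{(2j)}(0)\qquad\text{for all polynomials }P\text{ of degree at most }m.$$
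We may take $\|\ell_j\|_\infty\le C_1^m/T$ with $C_1$ absolute. To see this, expand in the Jacobi polynomials for the weight $s(T/2-s)$. After rescaling to $T=1$, their coefficients and maxima grow at most exponentially in the degree. Choose weights $\ell_i'$ on $[T/2,T]$ in the same way.

On $[0,T]^2$, the kernel $R$ is within $O((T/\rho)^m)$ of its Taylor polynomial of degree $m$ in each variable. Suppose $T/\rho\le1/(2C_1^2)$. Then the matrix $\big[\iint\ell_i'(t)R(t,s)\ell_j(s)\big]$ is within $O(n2^{-m})$ of $\mathsf R_n$ in operator norm. Choose $m=O(n+\log(1/\sigma))$ so that this error is at most $\sigma/2$.

It follows that the span of the $\ell_j$, extended by zero, contains an $(N+1)$-dimensional space $\mathcal U$ on which
$$\sup_{T/2\le t\le T}\Big|\int R(t,s)u(s)\,\mathrm ds\Big|\ge\sigma'\|u\|_\infty,\qquad\sigma'=\frac{\sigma T}{2nC_1^{2m}}.$$

Take the sphere $\|u\|_\infty=r$ in $\mathcal U$, with $r\le1$. The map $u\mapsto\Theta_{T/2}\in\mathbb R^N$ is continuous. By the Borsuk–Ulam theorem it takes the same value at some $u$ and $-u$. The two signals agree after time $T/2$, so the closure predicts the same outputs from then on.

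By (3), the true outputs differ at some such time by at least $2\sigma'r-O(r^2)$. Taking $r$ to be a small multiple of $\sigma'$ gives an error of at least a constant times $\sigma'^2$. The last claim follows because a closure restricts to shorter intervals. □

**Fixed losses suffice.** For exact closures, the obstruction does not rely on time-varying tasks. By approximation, the functions in $\mathcal U$ may be taken smooth. If $\nabla f(\theta_0)\ne0$ and $r,T$ are small, then $\dot K_{11}>0$. Given a matrix $A$, define $t$ by $K_{11}(t)=A_{11}$ and set
$$\mathcal E(A)=-\int_0^t\langle G,\dot K\rangle-\langle G(t),A-K(t)\rangle.$$
Then $-\nabla\mathcal E(K(t))=G(t)$. Each test trajectory is therefore the gradient flow of a fixed smooth loss.

### B.2 THE RESPONSE AS A FORM ON PATHS

For paths $\gamma,\gamma'$ from $1$ to $L-1$, define
$$\Sigma_l^+(\gamma,\gamma')=\sum_{\gamma=aW_lb}\ \sum_{\gamma'=a'W_lb'}\tau(a^\top a')\,\tau(b^\top b').$$
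The sums run over occurrences of the letter $W_l$. Define $\Sigma_l^-$ in the same way from occurrences of $W_l^\top$. Set
$$B(\gamma,\gamma')=2\alpha^2\tau(\gamma^\top\gamma')+\alpha^4\sum_{l=2}^{L-1}\big(\Sigma_l^+-\Sigma_l^-\big)(\gamma,\gamma'), \tag{4}$$
and extend $B$ bilinearly to formal linear combinations of paths. Let $w_j=\Pi(\Pi^\top\Pi)^j$.

**Lemma 3.** *In the limit network, $r_{ij}=B(\gamma_i,\gamma_j)$ for certain linear combinations of paths $\gamma_j$. Each difference $\gamma_j-w_j$ involves only paths shorter than $w_j$. Its coefficients are polynomials in $\alpha^2$ that vanish at $\alpha=0$.*

*Proof.* **Step 1: a conserved indefinite form.** Split each hidden space into the *probe part*, which is the second copy of $\mathcal X_l$, and its orthogonal complement, the *base part*. The probe part of the input space is $\mathbb Re_2$, and that of the output space is zero. Every layer is block diagonal at $\theta_0$. It stays so along $\theta_t$, because $\nabla f$ has only base-to-base blocks.

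Let $\mathcal T_+$ consist of the probe-to-base perturbations and $\mathcal T_-$ of the base-to-probe perturbations. At a block-diagonal point, $\nabla h\in\mathcal T_+$.

The product defining $f$ starts and ends in base parts. A second-order term of $f$ therefore uses either two diagonal blocks, or one block from $\mathcal T_-$ and one from $\mathcal T_+$. So the Hessian $\mathsf H_t=\nabla^2f(\theta_t)$ preserves $\mathcal T_+\oplus\mathcal T_-$ and exchanges the two summands.

Let $J=\pm I$ on $\mathcal T_\pm$. On their sum, $\mathsf H_t$ is symmetric and $J\mathsf H_t=-\mathsf H_tJ$. Since $\dot\Phi_t=\mathsf H_t\Phi_t$, we get $\Phi_t^\top J\Phi_t=J$, or $\Phi_t^{-1}=J\Phi_t^\top J$. Using $J\nabla h=\nabla h$,
$$R(t,s)=\big\langle\nabla(h\circ\varphi_t),\,J\,\nabla(h\circ\varphi_s)\big\rangle(\theta_0).$$
Writing $X$ for differentiation along $\nabla f$, we conclude that
$$r_{ij}=\langle\nabla X^{2i}h,\,J\nabla X^{2j}h\rangle(\theta_0). \tag{5}$$

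**Step 2: the derivatives of $h$.** Put $x=W_1e_1$, $x'=W_1e_2$ and $y=W_L^\top e_1$, so that $h=y^\top\Pi x'$. By (1),
$$Xx=\Pi^\top y,\qquad Xy=\Pi x,\qquad Xx'=0,$$
$$XW_l=(W_{L-1}\cdots W_{l+1})^\top y\;x^\top(W_{l-1}\cdots W_2)^\top.$$
Differentiating an end of an overlap adds $L-2$ letters. Differentiating a letter cuts the overlap into two and changes the total number of letters by $L-4$.

Thus $X^{2j}h$ is a sum of products of overlaps, and in each product exactly one factor contains $x'$. The only term without a cut is $y^\top w_jx'$. Every other term has at least two factors and fewer letters in total.

The factor containing $x'$ vanishes at $\theta_0$, so only its derivative contributes to the gradient there. Each application of $X$ changes the number of occurrences of $y$ by one, so this number is odd in $X^{2j}h$. If the factor containing $x'$ has the form $x^\top\gamma x'$, another factor must therefore join $x$ to $y$. That factor also vanishes at $\theta_0$, and the term has zero gradient.

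In the remaining terms, each factor without $x'$ equals $\alpha^2$ times a constant at $\theta_0$. Hence $\nabla X^{2j}h=\nabla(y^\top\gamma_jx')$ at $\theta_0$, with $\gamma_j$ as stated.

**Step 3: evaluating the form.** For a path $\gamma$, the gradient of $y^\top\gamma x'$ has the following components.

- In $W_1$ and $W_L$ it has $\gamma^\top y\,e_2^\top$ and $e_1(\gamma x')^\top$. Both lie in $\mathcal T_+$.
- Each factorization $\gamma=aW_lb$ contributes $(a^\top y)(bx')^\top\in\mathcal T_+$ to layer $l$.
- Each factorization $\gamma=aW_l^\top b$ contributes $(bx')(a^\top y)^\top\in\mathcal T_-$ to layer $l$.

Take inner products, using that $\tau$ is invariant under cyclic shifts and transposition. This gives $\langle\nabla(y^\top\gamma x'),J\nabla(y^\top\gamma'x')\rangle=B(\gamma,\gamma')$. Now apply (5). □

## C PROOF OF THE MAIN RESULTS

### C.1 PROOF OF THE LOWER BOUND IN THEOREM 1

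**Lemma 4.** *For Gaussian hidden layers,*
$$B(\gamma,\gamma')=\Big(2\alpha^2+\alpha^4\sum_{l=2}^{L-1}v_l^{-1}\Big)\,\tau(\gamma^\top\gamma').$$

*Proof.* Expand $\tau(\gamma^\top\gamma')$ by (F3). Call a pair a *through pair* if it joins a letter of $\gamma$ to a letter of $\gamma'$. A through pair separates the other letters into two groups, which are paired independently. So the pairings that join the displayed letters of $\gamma=aW_lb$ and $\gamma'=a'W_lb'$ have total weight $v_l\,\tau(a^\top a')\tau(b^\top b')$.

Hence $v_l\Sigma_l^+$ counts each pairing, with its weight, once for every through pair that uses a letter $W_l$ of $\gamma$. Similarly, $v_l\Sigma_l^-$ counts it once for every through pair that uses a letter $W_l^\top$ of $\gamma$.

The path $\gamma$ runs from $1$ to $L-1$, so it contains exactly one more $W_l$ than $W_l^\top$. A pair of type $l$ inside $\gamma$ uses one of each. The two counts therefore differ by exactly one in every pairing. Thus $v_l(\Sigma_l^+-\Sigma_l^-)=\tau(\gamma^\top\gamma')$, and (4) gives the claim. □

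In any of these pairings, the through letters of $\gamma$ and of $\gamma'$ spell the same word $w$. The other letters are paired within the gaps that the through letters leave. Consequently
$$\tau(\gamma^\top\gamma')=\sum_wv(w)\,c_w(\gamma)\,c_w(\gamma').$$
Here $v(w)$ is the product of the variances of the letters of $w$, and $c_w(\gamma)$ is the weighted number of ways to pair off letters of $\gamma$ in this manner and leave $w$.

We have $c_w(w)=1$, and $c_w(\gamma)=0$ if $\gamma$ is shorter than $w$. By Lemma 3, the matrix $[c_{w_i}(\gamma_j)]$ is therefore triangular with unit diagonal. Keeping only the terms $w=w_0,\dots,w_{n-1}$ decreases the Gram matrix in the semidefinite order. With Lemmas 3 and 4, this gives
$$\det[r_{ij}]_{i,j<n}\ \ge\ (2\alpha^2)^n\prod_{i<n}v(w_i)\ \ge\ e^{-Cn^2}.$$

It follows that $\det\mathsf R_n\ge e^{-Cn^2\log n}$ for $n\ge2$. Cauchy's estimates give $\|\mathsf R_n\|\le C$. Take $n=2N+2$, and let $\sigma$ be the $(N+1)$-st singular value. Then $C^N\sigma^{N+2}\ge\det\mathsf R_n$, so $\sigma\ge e^{-CN\log N}$. Lemma 2 completes the proof. □

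### C.2 PROOF OF THEOREM 2

**Part 1.** If $\nu_l$ is a point mass, $W_l^\top W_l$ and $W_lW_l^\top$ act as positive scalars in the initial limit network. Cancel all such reversals in a path. What remains can turn only by going back and forth across the exceptional layer $W$.

The paths between two given spaces thus span the expressions $a\,P(W^\top W)\,b$, with $a,b$ fixed and $P$ a polynomial. Since $W^\top W$ has $n$ spectral points, each $\mathcal X_l$ and $\mathcal Y_l$ has dimension at most $n$. The limit network therefore has width at most $n(d_s+d_a)$, and its weights form the closure.

**Part 2.** We first show that the law $\mu$ of $\Pi^\top\Pi$ has infinite support. We use the following theorem of Belinschi (2003). Let $\mu',\mu''$ be probability laws on $(0,\infty)$. The atoms of $\mu'\boxtimes\mu''$ are the products $ab$ for which $\mu'(\{a\})+\mu''(\{b\})>1$, and the mass of such an atom is $\mu'(\{a\})+\mu''(\{b\})-1$.

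Any two such pairs $(a,b)$ share a coordinate, since otherwise their four masses would sum to more than two. So all the pairs share one coordinate, say $a$. The total atomic mass is then at most $\mu'(\{a\})$. If neither factor is a point mass, the convolution is therefore not purely atomic. Convolving with a point mass only rescales. By (F2) and induction, $\mu$ has infinite support in every case outside Part 1.

By Lemma 3 and (4), $\det[r_{ij}/(2\alpha^2)]_{i,j<n}$ is a polynomial in $\alpha^2$. Its constant term is
$$\det\Big[\int\lambda^{i+j+1}\,\mu(\mathrm d\lambda)\Big]_{i,j<n}>0.$$
Each of these polynomials has finitely many zeros. Outside the union of their zero sets, $[r_{ij}]$ has infinite rank, and Lemma 2 applies. □

### C.3 PROOF OF PROPOSITION 1

Let $n=\lfloor d/3\rfloor$. At width $d$, the determinant $\det[r_{ij}]_{i,j<n}$ is a polynomial in the initial weights. By Lemma 2, it suffices to find one point where it is nonzero.

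Let each hidden layer consist of three copies of a diagonal $n\times n$ matrix, padded with zeros. Use distinct positive entries for $W_2$ and the identity for the other layers. Let $x,x',y$ be the vectors $\alpha\mathbf 1/\sqrt n$ in the three different copies, and set the remaining outer weights to zero.

The proof of Lemma 3 applies, with $\tau$ the normalized trace on one copy. The law of $\Pi^\top\Pi$ has $n$ positive atoms. As in Section C.2, the determinant is nonzero for small $\alpha>0$. □

## D PROOF OF THE DEPTH-THREE CRITERION

### D.1 NECESSITY IN THEOREM 3

Write $W=W_2$ and $m_k=\int\sigma^{2k}\,\mathrm d\tilde\nu$. The only paths from $1$ to $2$ are the $w_j=W(W^\top W)^j$. So, by Lemma 3, $[r_{ij}]$ and $[B(w_i,w_j)]$ have the same rank.

Put $n=i+j$. Listing the occurrences of each letter gives
$$\Sigma^+(w_i,w_j)=\sum_{a=0}^{i}\sum_{b=0}^{j}m_{a+b}\,m_{n-a-b},\qquad
\Sigma^-(w_i,w_j)=\sum_{a=0}^{i-1}\sum_{b=0}^{j-1}m_{a+b+1}\,m_{n-a-b-1}.$$
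Their difference is $\sum_{k=0}^nm_km_{n-k}$, by the identity
$$\frac{(1-\zeta^{i+1})(1-\zeta^{j+1})-\zeta(1-\zeta^i)(1-\zeta^j)}{(1-\zeta)^2}=\sum_{k=0}^n\zeta^k.$$
Thus $B(w_i,w_j)=\beta_{i+j}$, where $\beta_n=2\alpha^2m_{n+1}+\alpha^4\sum_{k=0}^nm_km_{n-k}$. Since $g(z)=\sum_km_kz^{-2k-1}$,
$$\omega(z)^2=z^2+2\alpha^2+\sum_{n\ge0}\beta_nz^{-2n-2}.$$
Kronecker's theorem states that $[\beta_{i+j}]$ has finite rank exactly when this series is rational. By Lemma 2, closure forces $\omega^2$ to be rational. □

### D.2 SUFFICIENCY IN THEOREM 3

We construct a Lax equation. Building one from finite-rank perturbations is an idea from integrable systems (Moser, 1980). Define
$$E=\begin{pmatrix}W_1&0\\0&W_3^\top\end{pmatrix},\quad \mathbb W=\begin{pmatrix}0&W_2^\top\\W_2&0\end{pmatrix},\quad \mathbb G=\begin{pmatrix}0&G^\top\\G&0\end{pmatrix}.$$
Equation (1) becomes $\dot E=\mathbb WE\mathbb G$ and $\dot{\mathbb W}=E\mathbb GE^\top$. Put $S=E^\top E$ and $\mathbb K=E^\top\mathbb WE$. The off-diagonal blocks of $\mathbb K$ are $K^\top$ and $K$. For large $|z|$, let
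$$\Omega(t,z)=zI+E^\top(z-\mathbb W)^{-1}E=zI+S/z+\mathbb K/z^2+O(z^{-3}).$$
Then $\Omega(0,z)=\omega(z)I$. Differentiating, and using $\mathbb W(z-\mathbb W)^{-1}=z(z-\mathbb W)^{-1}-I$, gives
$$\dot\Omega=\Omega\mathbb G\Omega-z^2\mathbb G-\mathbb GS-S\mathbb G.$$
Equivalently,
$$\frac{\mathrm d}{\mathrm dt}\binom I\Omega=\mathcal A\binom I\Omega+\binom I\Omega\mathbb G\Omega,\qquad
\mathcal A=-\begin{pmatrix}0&\mathbb G\\z^2\mathbb G+\mathbb GS+S\mathbb G&0\end{pmatrix}.$$

Let $\dot\Psi=\mathcal A\Psi$ with $\Psi(0)=I$. Both $\Psi$ and $\Psi^{-1}$ are entire functions of $z^2$. By the last display, $\Psi$ carries the graph of $\Omega(0,\pm z)$ onto the graph of $\Omega(t,\pm z)$. Define
$$\mathcal L=\Psi\begin{pmatrix}0&I\\\omega^2I&0\end{pmatrix}\Psi^{-1},\qquad\text{so that}\qquad\dot{\mathcal L}=\mathcal A\mathcal L-\mathcal L\mathcal A. \tag{6}$$

Because $\omega$ is odd, $\mathcal L$ acts as $\pm\omega(z)$ on the graph of $\Omega(t,\pm z)$. Let $\Omega_o$ and $\Omega_e$ be the odd and even parts of $\Omega$ in $z$. The two graphs are complementary for large $|z|$, so
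$$\mathcal L=\omega\begin{pmatrix}I&0\\\Omega_e&I\end{pmatrix}\begin{pmatrix}0&\Omega_o^{-1}\\\Omega_o&0\end{pmatrix}\begin{pmatrix}I&0\\-\Omega_e&I\end{pmatrix}.$$
In particular $\mathcal L=O(z^2)$, and its upper blocks satisfy
$$\mathcal L_{11}=-\mathbb K/z^2+O(z^{-4}),\qquad\mathcal L_{12}=I+(\alpha^2I-S)/z^2+O(z^{-4}). \tag{7}$$

Now suppose $\omega^2$ is rational with denominator $Q(z^2)$, where $\deg Q=n$. By (6), $Q\mathcal L$ is entire in $z^2$. It is also $O(z^{2n+2})$, so it is a matrix polynomial of degree at most $n+1$ in $z^2$. Let $\Theta$ be its $4(n+2)(d_s+d_a)^2$ coefficients.

By (7), $K$ and $S$ are affine functions of $\Theta$. Multiply the Lax equation (6) by $Q$ and compare coefficients through degree $n+1$. The result is a polynomial equation $\dot\Theta=F(\Theta,G)$, which is the required closure. □

### D.3 PROOF OF THE UPPER BOUND IN THEOREM 1

Replace $\tilde\nu$ by its Gauss quadrature rule with $2n$ nodes. This is a symmetric probability measure on the convex hull of the support, with no atom at zero. It has the same moments through degree $4n-1$. By Section D.2, the resulting network closes with $O(n)$ variables.

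Drive both networks by $\lambda G$, with $G$ admissible. For small $T$, both outputs are analytic and uniformly bounded for complex $|\lambda|\le2$. As in Step 2 of Lemma 3, the coefficient of $\lambda^k$ involves only initial overlaps with at most $k+1$ letters. The coefficients therefore agree for $k\le4n-2$. By Cauchy's estimates, the outputs at $\lambda=1$ differ by $O(2^{-4n})$. □

## E PROOF OF THE EXACT SOLUTION

The kernel of $\mathcal C_\vartheta$ is known from the theory of reflectionless Schrödinger potentials, where it enters the determinant with the opposite sign (Ikeda & Taniguchi, 2004). We give a direct proof of Theorem 4.

**One mode.** Let $d_s=d_a=1$ and $G\equiv1$. Identify a path of length $k$ with the function $\sigma^k$. Both hidden spaces then become $L^2(\tilde\nu)$, split into even and odd functions. The hidden layer $W$ starts at the operator $D$ of multiplication by $\sigma$. Both outer layers start at the constant function $e_0=\alpha\mathbf 1$. By uniqueness, they remain equal to a common vector $e$, and $W$ remains symmetric:
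$$\dot e=We,\qquad\dot W=ee^\top,\qquad K=e^\top We.$$

We have $K(0)=0$, $\frac{\mathrm d}{\mathrm dt}|e|^2=2K$ and $\dot K=|\dot\theta|^2\ge|e|^4$. Hence $\dot K\ge\alpha^4$ for $t\ge0$. If $K$ is bounded on a finite interval, then $\int|\dot\theta|^2$ is finite there and the solution extends. So $K$ increases from $0$ to $\infty$ on the maximal interval $[0,\vartheta_*)$.

**Linearization.** The operator $W^2-ee^\top$ is constant. Let $\dot Z=-WZ$ with $Z(0)=I$. Then
$$\ddot Z=(W^2-ee^\top)Z=(D^2-e_0e_0^\top)Z,\qquad\dot Z(0)=-D. \tag{8}$$
The operator $W-D=\int_0^tee^\top$ is trace class. Liouville's formula therefore gives $\frac{\mathrm d}{\mathrm dt}\log\det(\mathrm e^{tD}Z)=-\operatorname{tr}(W-D)$. Differentiating twice more,
$$K=-\frac12\frac{\mathrm d^3}{\mathrm dt^3}\log\det(Z\mathrm e^{tD}).$$

**The determinant.** By (8),
$$Z(t)=\mathrm e^{-tD}-\int_0^t\frac{\sinh((t-s)D)}{D}\,e_0\,e_0^\top Z(s)\,\mathrm ds.$$
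Let $\mathcal V$ be the Volterra operator on $L^2[0,t]$ with kernel $\kappa(s-s')\mathbf 1_{s>s'}$. Define the Hilbert–Schmidt operators
$$\mathsf P\psi=\int_0^t\frac{\sinh((t-s)D)}{D}e_0\,\psi(s)\,\mathrm ds,\qquad(\mathsf Q\xi)(s)=e_0^\top\mathrm e^{(t-s)D}\xi.$$
Multiply the integral equation by $e_0^\top$ and solve for $e_0^\top Z$. Substituting back gives
$$Z(t)\mathrm e^{tD}=I-\mathsf P(I+\mathcal V)^{-1}\mathsf Q.$$

Since $\kappa(0)=0$, the operator $\mathcal V$ is a product of two Hilbert–Schmidt Volterra operators. It is thus trace class with no nonzero eigenvalue, and $\det(I+\mathcal V)=1$. It follows that
$$\det(Z\mathrm e^{tD})=\det(I+\mathcal V-\mathsf Q\mathsf P).$$
Put $r=t-s$ and $r'=t-s'$. By the symmetry of $\tilde\nu$, the kernel of $\mathsf{QP}$ is $\frac12[\kappa(r+r')+\kappa(r'-r)]$. The kernel of $\mathcal V$ is $\kappa(r'-r)\mathbf 1_{r'>r}$. As $\kappa$ is odd, their difference is the kernel of $\mathcal C_t$. This proves $K(t)=\phi(t)$ for one mode.

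**All modes.** The limit network is invariant, up to isomorphism, under orthogonal changes of input and output coordinates. We may therefore take $K^\star$ diagonal. Group the $i$-th copy of $\mathcal X_l$ with the $i$-th copy of $\mathcal Y_l$. A diagonal signal preserves these blocks and keeps $K$ diagonal. Block $i$ follows the one-mode flow with clock $\vartheta_i=\int G_{ii}$.

For $G=K^\star-K$, this gives $\dot\vartheta_i=s_i-\phi(\vartheta_i)$. The clock stays in $[0,\phi^{-1}(s_i)]$, so the solution exists for all $t\ge0$. □
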